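# MIXED MEMBERSHIP NETWORKS WITH ROLE MEMORY: GENERIC IDENTIFIABILITY AND MINIMAX RATES WITHOUT PURE NODES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mixed membership autoregressive network of Sun, Zhang, Jin and Wu needs a pure node in every community to be identified. We trace this requirement to an implicit feature of the model: an edge remembers its state, but its endpoints forget the roles in which they met. We let each role follow a node-specific Markov chain while the edge lasts. Suppose there are $K$ communities and $p\ge2K^4$ nodes, the formation matrix is positive and invertible, and the survival matrix is invertible. Then four snapshots identify the model for almost every choice of node parameters, whereas three do not in general. For fixed known $K$ and under quantitative nondegeneracy conditions, a polynomial-time estimator attains the minimax membership error $f^{-1/2}$, where $f\ge\log^3p$ is the order of the number of edges formed per node. We also study AR(1) roles with a common persistence $\rho$ bounded away from one, where $\rho=0$ is the original model. Under definiteness conditions on the connection matrices, with memberships not concentrated near a quadric and at least order $\log p$ snapshots, the minimax error has order $\min\{1,f^{-1/2}+\rho^{-1}(pf)^{-1/2}\}$. No node needs to be near the boundary of the simplex.

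*Key words and phrases:* Autoregressive networks; Hidden Markov model; Identifiability; Minimax rate; Mixed membership stochastic block model; Pure nodes.

## 1. Introduction

People, firms and countries often take part in several communities at once. The mixed membership stochastic block model (Airoldi et al., 2008) describes this by giving each node a probability vector over $K$ communities. The edge probabilities determine these vectors only up to a linear transformation, so a further assumption is needed before they can be interpreted.

The usual assumption is that each community has a pure node, that is, a node belonging to no other community (Zhang et al., 2020; Mao et al., 2021; Jin et al., 2024). It is retained in recent work on multilayer networks (Park and Arroyo, 2026). The main alternatives also constrain the memberships. The sufficiently scattered condition of Huang and Fu (2019) requires nodes on every facet of the simplex. Moment methods assume Dirichlet memberships (Anandkumar et al., 2014; Hopkins and Steurer, 2017), as does the anchor-free theory of Nguyen and Ho (2026) for admixture models.

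One may hope that observing a network over time removes the difficulty. Jiang et al. (2023) introduced autoregressive networks, in which edges form and dissolve according to Markov chains; see Chang et al. (2024) and Wang et al. (2026) for extensions. Sun et al. (in press) gave this model mixed memberships and proposed a spectral estimator. Their Proposition 2, which follows Mao et al. (2021), shows that pure nodes remain necessary when the connectivity entries lie strictly between zero and one.

Their transition probabilities arise when both endpoints of an edge draw new roles at every time step. A tie formed between colleagues is then no more likely than any other tie to be a work tie one step later. The hazard of dissolution is also constant, although it is often observed to fall with the age of a tie (Burt, 2000). In this paper we give the roles memory, and we obtain three results.

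1. With node-specific Markov roles, invertible connection matrices, positive formation probabilities and enough nodes, four snapshots generically identify all parameters (Theorem 1).
2. Under a quantitative version of these conditions, the memberships can be estimated in polynomial time at the rate that is optimal when the connection matrices are known (Theorems 2 and 4).
3. For AR(1) roles with persistence $\rho$, under Assumptions 1 and 3 below and with at least order $\log p$ snapshots, we find the minimax rate all the way down to $\rho=0$ (Theorems 3 and 4). Uniformly consistent estimation is possible exactly when $\rho^2$ times the expected total number of formed edges diverges. Persistence of order $p^{-1/2}$ already gives the rate in item 2.

Markov roles are not a new modelling idea. Fan et al. (2015) used node-specific role chains in a Bayesian model fitted by sampling. It is also known that Markov dependence identifies otherwise unidentified mixtures (Allman et al., 2009; Gassiat et al., 2016), and Abraham et al. (2023) found how estimation deteriorates near independence. These results motivate ours but do not apply directly. Here each pair of nodes is a different hidden Markov model, with $K^2+1$ states and binary output, and identification must come from the parameters that pairs share. To our knowledge, no earlier result uses role memory to remove the pure node assumption.

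Section 2 presents the model and its identifiability, Section 3 the estimators, and Section 4 their rates. Section 5 concludes. All proofs are in the Supplementary Materials that follow it.

We write $J$ for a matrix of ones, $e_k$ for a coordinate vector, and $\circ$ for the entrywise product. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For $v\in\mathbb R^p$, let $|v|_p=\|v\|_2/\sqrt p$. The loss is
$$\operatorname{err}(\widehat\Theta,\Theta)=\min_{\Pi}\|\widehat\Theta\Pi-\Theta\|_F/\sqrt p,$$
where $\Pi$ ranges over permutation matrices. The positive constants $C,c_1,c_2,p_0$ depend only on $K$ and on the constant $c$ in the assumptions, and may change from line to line.

## 2. Mixed membership autoregressive network model with role memory

### 2.1 Model

We observe undirected networks $X_t=(X^t_{ij})$, $t=0,\dots,n$, on $p$ nodes without self-loops. There are $K\ge2$ communities. Node $i$ has a probability vector $\theta_i\in\mathbb R^K$, the $i$th row of $\Theta$, and a $K\times K$ transition matrix $T_i$. The symmetric matrices $B_1,B_2\in[0,1]^{K\times K}$ govern formation and dissolution, and $S=J-B_2$ is the survival matrix. Distinct pairs are independent and evolve as follows.

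- If $X_{ij}^{t-1}=0$, the endpoints independently draw new roles $k\sim\theta_i$ and $l\sim\theta_j$. Then $X_{ij}^t=1$ with probability $B_1(k,l)$.
- If $X_{ij}^{t-1}=1$, the two roles take independent steps according to $T_i$ and $T_j$. If they arrive at $(k,l)$, then $X_{ij}^t=0$ with probability $B_2(k,l)$.

The roles are not observed. The initial law of each pair is unknown and need not be stationary.

If $T_i=\mathbf 1\theta_i^\top$ for all $i$, each edge is a Markov chain with transition probabilities $\theta_i^\top B_1\theta_j$ and $\theta_i^\top B_2\theta_j$. This is the model (2.1)–(2.3) of Sun et al. Giving the roles an AR(1) structure of their own leads to
$$T_i=\rho I+(1-\rho)\mathbf 1\theta_i^\top .\tag{2.1}$$

For estimation we fix $c>0$ and assume the following.

**Assumption 1.** $B_1=\omega A$ with $0<\omega\le1$. The entries of $A$ and $B_2$ lie in $[c,1-c]$, and $P(X^0_{ij}=0)\ge c$ for all pairs. Moreover, $f:=np\omega\ge\log^3p$.

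### 2.2 Latent community structures

Let $\Omega$ be the set of all node parameters $(\theta,T)$. On $\Omega$ define the polynomials
$$z_k=\theta(k),\qquad m_{kl}=\theta(k)T(k,l),\qquad g_{klr}=\theta(k)T(k,l)T(l,r).$$
Let $\mathcal V_0\subset\mathcal V_1\subset\mathcal V_2$ be the spans of these three families. Evaluating the families at the nodes gives matrices $M_s\in\mathbb R^{p\times K^{s+1}}$ for $s=0,1,2$, with $M_0=\Theta$. Put
$$U_s=M_s(B_1\otimes S^{\otimes s})M_s^\top .\tag{2.2}$$
Summing over role paths shows that, for $i\ne j$,
$$U_s(i,j)=P(X_{ij}^{t+1}=\dots=X_{ij}^{t+s+1}=1\mid X_{ij}^t=0).\tag{2.3}$$

The column spaces of the $U_s$ reveal the spaces $\mathcal V_s$, but not their bases. To find the basis $z_1,\dots,z_K$ we use the Markov identity
$$z_l\,g_{klr}=m_{kl}\,m_{lr}.\tag{2.4}$$
Let $\mathcal Q$ be the span of all products of two elements of $\mathcal V_1$. Define
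$$\mathcal W_l=\mathcal V_1+\operatorname{span}\{g_{klr}:k,r\le K\},\qquad \mathcal F=\mathcal Q+\operatorname{span}\{z_hg_{klr}:h,k,l,r\le K\}.$$
Then $z_l\mathcal W_l\subset\mathcal Q$, $\mathcal V_2\subset\mathcal F$ and $\dim\mathcal F\le2K^4$.

**Proposition 1.**

*(a) The $K^3$ functions $g_{klr}$ are linearly independent.*

*(b) If $G_1,\dots,G_K\in\mathcal V_2$ and $\sum_hz_hG_h\in\mathcal Q$, then $G_h\in\mathcal W_h$ for every $h$.*

*(c) For $w\in\mathcal V_0$ and $g\in\mathcal V_2$, with distances in the supremum norm on $\Omega$,*
$$\operatorname{dist}(wg,\mathcal Q)\ge c_1\operatorname{dist}(g,\mathcal V_1)\,\min_l\operatorname{dist}(w,\mathbb Rz_l).$$

Geometrically, the elements of $\mathcal V_2$ are rational functions of the $m_{kl}$ whose poles lie on the facets of the simplex. They locate the facets even when no node is near them.

### 2.3 Discussion of identifiability

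**Theorem 1.** *Let $p\ge2K^4$ and $P(X_{ij}^0=0)>0$ for all pairs.*

*(a) There is a Lebesgue null set $\mathcal Z\subset\Omega^p$ with the following property. Suppose that $(\theta_i,T_i)_{i\le p}\notin\mathcal Z$, that $B_1$ has positive entries, and that $B_1$ and $S$ are invertible. Then every $K$-community model with the same law of $(X_0,X_1,X_2,X_3)$ has the same $\Theta,T_1,\dots,T_p,B_1,B_2$, up to a permutation of the labels.*

*(b) Suppose that $X_0$ is empty, $\Theta$ has rank $K$, and the entries of $B_1,B_2$ lie in $(0,1)$. Then, whatever the $T_i$, the law of $(X_0,X_1,X_2)$ does not determine $\Theta$ up to a permutation.*

**Remark 1.** Part (a) places no condition on the parameters of the competing model. Its proof uses only (2.2) and (2.3) at $t=0$. It therefore also applies if roles keep following $T_i$ when no edge is present, provided that the roles at time 1 are drawn from the $\theta_i$ independently of $X_0$. With $S=B_1$, this covers a finite undirected version of the model of Fan et al. (2015).

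For a function $g$ on $\Omega$, write $|g|_p$ for the norm of its vector of values at the nodes. We estimate under either of two conditions.

**Assumption 2 (heterogeneous roles).** $\sigma_{\min}(A)\ge c$, $\sigma_{\min}(S)\ge c$, and $|g|_p\ge c\|g\|_\infty$ for all $g\in\mathcal F$.

**Assumption 3 (AR(1) roles).** Equation (2.1) holds with $0\le\rho\le1-c$. Also, $\lambda_{\min}(A)\ge c$, and $|w^\top B_2w|\ge c\|w\|_2^2$ whenever $\mathbf 1^\top w=0$. Finally, $|g|_p\ge c\|g\|_\infty$ for every polynomial $g$ in $\theta$ of degree at most two.

**Remark 2.** Suppose the node parameters are sampled independently from any fixed density, on $\Omega$ for Assumption 2 and on the simplex for Assumption 3. By the law of large numbers, the conditions on $|g|_p$ hold for some $c$ with probability tending to one. The density may be supported on an arbitrarily small interior ball, at the price of a smaller $c$.

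Assumption 3 allows dissolution to be assortative or disassortative. It is not a special case of Assumption 2, because (2.1) forces $m_{kl}=m_{lk}$ at every node. It requires a separate argument.

## 3. Methodology

The procedures take $K$, $c$ and $\omega$ as known. If a step cannot be carried out, they return an arbitrary admissible value.

### 3.1 Estimation of the matrices $U_s$

For $i\ne j$, let $N(i,j)$ count the times $0\le t\le n-3$ with $X^t_{ij}=0$. Let $Y_s(i,j)$ count those times that are followed by $s+1$ consecutive ones. Both matrices have zero diagonal.

Define the max-norm $\gamma_2(U)$ as the minimum of $\max_i\|F(i,:)\|_2\max_j\|G(j,:)\|_2$ over factorizations $U=FG^\top$. By (2.2), $\gamma_2(U_s)\le R:=K^{3/2}\omega$. With $\nu=c(n-2)$, let
$$\widehat U_s\in\arg\min_{U=U^\top,\ \gamma_2(U)\le R}\Big\{\|Y_s-N\circ U\|+\frac{\nu}{16K^3}\|U\|_*\Big\}.\tag{3.1}$$
The idea of combining these two norms under uneven sampling is from Fang et al. (2018).

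### 3.2 Heterogeneous roles

**Algorithm 1** (lengths and distances of vectors refer to $|\cdot|_p$)

1. Let $\widehat{\mathcal V}_s$ be the span of the leading $K^{s+1}$ singular vectors of $\widehat U_s$. Let $\widehat{\mathcal Q}=\operatorname{span}\{u\circ v:u,v\in\widehat{\mathcal V}_1\}$.
2. For $w\in\widehat{\mathcal V}_0$, define
$$\widehat\psi(w)=\min\{\operatorname{dist}(w\circ g,\widehat{\mathcal Q}):g\in\widehat{\mathcal V}_2\cap\widehat{\mathcal V}_1^\perp,\ |g|_p=1\}.$$
3. Choose the columns of $W=(w_1,\dots,w_K)$ from an $f^{-1/2}$-net of the unit sphere of $\widehat{\mathcal V}_0$. Minimize $\max_l\widehat\psi(w_l)$ subject to $\sigma_{\min}(W)\ge c\sqrt{p/(4K)}$.
4. Project the rows of $W\operatorname{diag}\{(W^\top W)^{-1}W^\top\mathbf 1\}$ onto the simplex to obtain $\widehat\Theta$.

### 3.3 AR(1) roles

When $\rho$ is small, its effect must be pooled over all pairs. We do this by estimating the coefficients of two polynomials.

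Let $d=K-1$, and let $V$ be an invertible matrix with columns $(1,v_k^\top)^\top$, where $v_k\in\mathbb R^d$. For $x\in\mathbb R^d$ put
$$\lambda(x)=V^{-1}(1,x^\top)^\top,\qquad m(x)=\rho\operatorname{diag}\lambda(x)+(1-\rho)\lambda(x)\lambda(x)^\top .$$
For $\vartheta=(V,A,B_2,\rho)$ define
$$u_0(x,y)=\lambda(x)^\top A\lambda(y),\qquad u_1(x,y)=\operatorname{tr}\{A\,m(y)\,S\,m(x)\}.$$
If $\theta_i=\lambda(x_i)$ for all $i$, then $U_s(i,j)=\omega u_s(x_i,x_j)$ for $s=0,1$.

With the convention $x(0)=y(0)=1$, let $\phi(x,y)=(x(k)y(l))_{0\le k\le l\le d}$. Define the coefficient matrices $\Gamma_s(\vartheta)$ by
$$u_s(x,y)=\phi(x,x)^\top\Gamma_s(\vartheta)\phi(y,y).$$

Let $\mathcal C$ be the compact set of $\vartheta$ with $\|V\|,\|V^{-1}\|\le C_0$ for which $(A,B_2,\rho)$ satisfies Assumptions 1 and 3 with $c/2$ in place of $c$. The constant $C_0=C_0(K,c)$ is fixed in Section S5.

Each zero in an edge series is followed by a run of ones, possibly empty. We call the length of this run a *duration*. By the strong Markov property, the durations of a pair are independent and identically distributed, and each exceeds $s$ with probability $U_s(i,j)$.

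**Algorithm 2**

1. Let $n_0=\lfloor cn/14\rfloor$. Split the first $6n_0$ durations of each pair into equal blocks $b=0,\dots,5$. For $s=0,1$, let $Y_s^{(b)}(i,j)$ count the durations in block $b$ that exceed $s$.
2. Compute $\widehat U_0,\widehat U_1$ by (3.1), using $Y_s^{(0)}$, $N=n_0(J-I)$ and $\nu=n_0$. Let $H$ be $\sqrt p$ times the matrix of the leading $d$ right singular vectors of $(I-J/p)\widehat U_0$.
3. For $b\ge1$, let $Z_s^{(b)}$ equal $Y_s^{(b)}/(n_0\omega)$ off the diagonal and $\widehat U_s/\omega$ on it. Put $\hat x_i^{(b)}=H^\top Z_0^{(b)}e_i/p$.
4. Let $\widehat\Phi_1$ and $\widehat\Phi_2$ have rows $\phi(\hat x_i^{(1)},\hat x_i^{(2)})$ and $\phi(\hat x_i^{(3)},\hat x_i^{(4)})$. Put
$$\widehat\Lambda=\widehat\Phi_1^\top\widehat\Phi_2/p,\qquad\widehat Q_s=\widehat\Phi_1^\top Z_s^{(5)}\widehat\Phi_2/p^2.$$
5. Let $\hat\vartheta$ minimize $\sum_{s=0}^1\|\widehat Q_s-\widehat\Lambda\Gamma_s(\vartheta)\widehat\Lambda\|$ over the points of $\mathcal C$ whose free coordinates are multiples of $(pf)^{-1/2}$.
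6. Obtain $\hat\theta_i$ by projecting $\widehat V^{-1}(1,\hat x_i^{(1)\top})^\top$ onto the simplex.

Problem (3.1) is a semidefinite program, $\widehat\psi$ is a smallest singular value, and each search involves at most $(pf)^{O(K^2)}$ candidates. For fixed $K$, both algorithms run in time polynomial in $n$ and $p$.

## 4. Theoretical results

**Theorem 2.** *Under Assumptions 1 and 2, for $n\ge3$ and $p\ge p_0$, Algorithm 1 satisfies*
$$E\operatorname{err}(\widehat\Theta,\Theta)\le Cf^{-1/2}.$$

For AR(1) roles, the main step is the following inverse inequality, which is uniform as $\rho\downarrow0$.

**Proposition 2.** *Let $\vartheta,\vartheta'\in\mathcal C$ and $\varepsilon=\max_s\|\Gamma_s(\vartheta)-\Gamma_s(\vartheta')\|$. After a permutation of the labels of $\vartheta'$,*
$$|\rho-\rho'|+\rho\big(\|V-V'\|+\|A-A'\|+\|B_2-B_2'\|\big)\le C\varepsilon .$$

Define
$$r(\rho)=\min\Big\{1,\ \frac1{\sqrt f}+\frac1{\rho\sqrt{pf}}\Big\},\qquad r(0)=1.$$

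**Theorem 3.** *Under Assumptions 1 and 3, for $n\ge48c^{-1}\log p$ and $p\ge p_0$, Algorithm 2 satisfies*
$$E\operatorname{err}(\widehat\Theta,\Theta)\le C\,r(\rho).$$
*Moreover, as $p\to\infty$ and after relabeling,*
$$|\hat\rho-\rho|+\rho\big(\|\widehat A-A\|+\|\widehat B_2-B_2\|\big)=O_p\{(pf)^{-1/2}\}.$$

**Theorem 4.** *Let $c$ be sufficiently small in terms of $K$, let $p\ge p_0$, and let $f\ge\log^3p$.*

*(a) Over the models satisfying Assumptions 1 and 2, every estimator has $\sup E\operatorname{err}(\widehat\Theta,\Theta)\ge c_1f^{-1/2}$.*

*(b) For each $\rho\in[0,1-c]$, over the models satisfying Assumptions 1 and 3 with that $\rho$, every estimator has $\sup E\operatorname{err}(\widehat\Theta,\Theta)\ge c_1r(\rho)$.*

*In both classes, the lower bound $c_1f^{-1/2}$ holds even if $B_1$ and $B_2$ are known.*

**Remark 3.** Theorems 3 and 4 give three regimes. Algorithm 2 attains all of them without knowing $\rho$.

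| Persistence | Order of the minimax error |
|---|---|
| $\rho\le(pf)^{-1/2}$ | $1$ |
| $(pf)^{-1/2}\le\rho\le p^{-1/2}$ | $\rho^{-1}(pf)^{-1/2}$ |
| $p^{-1/2}\le\rho\le1-c$ | $f^{-1/2}$ |

For dense, well-conditioned memoryless networks with pure nodes, Theorem 4 of Sun et al. gives the bound $\sqrt{\log p/n}+p^{-1/2}$. For dense networks with role memory, Theorem 2 and the last row of the table give $(np)^{-1/2}$ without pure nodes.

## 5. Conclusion

Under the stated nondegeneracy conditions, memory in the latent roles supplies the information that is usually taken from pure nodes. For AR(1) roles we have determined how much memory is needed. The memoryless model itself remains unidentified without further assumptions. Our rates are for fixed known $K$, the search steps are exponential in $K^2$, and we have not studied the algorithms numerically.

## Supplementary Materials

### S1. Proof of Proposition 1

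(a) Suppose $\sum a_{klr}g_{klr}=0$, and take $\theta=e_k$. For $l\ne k$, choosing the $k$th and $l$th rows of $T$ to be $e_l$ and $e_r$ gives $a_{klr}=0$. What remains is $T(k,k)\sum_ra_{kkr}T(k,r)=0$ for all $T$, so $a_{kkr}=0$. The $m_{kl}$ and the $z_k$ are sums over disjoint groups of the $g_{klr}$, so each of these families is also independent.

(b) On the interior of $\Omega$, the $m_{kl}$ are coordinates ranging over an open simplex. In these coordinates $z_l=\sum_rm_{lr}$ and $g_{klr}=m_{kl}m_{lr}/z_l$. Write $G_h=\sum_lq_{hl}/z_l$, where $q_{hl}$ is a linear combination of the products $m_{kl}m_{lr}$, $k,r\le K$.

The hypothesis is an identity between rational functions that are homogeneous of degree two. It therefore holds with the $m_{kl}$ regarded as free variables. The $z_l$ are pairwise nonproportional linear forms, so clearing denominators shows that $z_l$ divides $\sum_hz_hq_{hl}$ for each $l$.

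Fix $h\ne l$. The variable $m_{hh}$ occurs in $z_h$, in no other $z_{h'}$, and in no $q_{h'l}$. Differentiating with respect to it shows that $z_l$ divides $q_{hl}$. Thus $q_{hl}/z_l\in\mathcal V_1$ for $l\ne h$, which gives $G_h\in\mathcal W_h$.

(c) By (b), the kernel of the linear map $(G_h)_h\mapsto\sum_hz_hG_h$ modulo $\mathcal Q$ lies in $\prod_h\mathcal W_h$. All these spaces are finite dimensional. Writing $w=\sum_hw_hz_h$ and taking $G_h=w_hg$, we obtain
$$\operatorname{dist}(wg,\mathcal Q)\ge c_1\max_h|w_h|\operatorname{dist}(g,\mathcal W_h).$$

For $h\ne l$ we have $\mathcal W_h\cap\mathcal W_l=\mathcal V_1$. Indeed, if $q,q'$ are quadratic forms and $q/z_h-q'/z_l$ is a linear form, then $z_h$ divides $q$. Hence
$$\operatorname{dist}(g,\mathcal W_h)+\operatorname{dist}(g,\mathcal W_l)\ge c_1\operatorname{dist}(g,\mathcal V_1).$$
Apply this to the indices of the two largest values of $|w_h|$. The second largest is at least $c_1\min_l\operatorname{dist}(w,\mathbb Rz_l)$, which proves (c). ∎

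### S2. Proof of Theorem 1

(a) Let $\mathcal Z$ be the set on which one of the following conditions fails:

- no nonzero element of $\mathcal F$ vanishes at all nodes;
- for $s=0,1,2$, every $K^{s+1}$ rows of $M_s$ are linearly independent.

The evaluation determinant of linearly independent polynomials is a nonzero polynomial. Since $p\ge\dim\mathcal F$, Proposition 1(a) shows that $\mathcal Z$ is null. We mark the parameters of a competing model by primes.

*Step 1: the matrices $U_s$.* By (2.3), $U_s$ and $U'_s$ agree off the diagonal. Given $i$, choose disjoint sets $I_1,I_2$ of size $K^{s+1}$ that avoid $i$. Then $U_s(I_1,I_2)$ is invertible. Both matrices have rank at most $K^{s+1}$, so both have $(i,i)$ entry
$$U_s(i,I_2)\,U_s(I_1,I_2)^{-1}\,U_s(I_1,i).$$
Thus $U_s'=U_s$. It follows that $M_s'$ has full column rank and the same column space as $M_s$.

*Step 2: the memberships.* The columns of $M'_0,M'_1,M'_2$ are the node values of bases $z'_k$, $m'_{kl}$, $g'_{klr}$ of $\mathcal V_0,\mathcal V_1,\mathcal V_2$. The relations
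$$\sum_kz_k'=1,\qquad\sum_lm'_{kl}=z'_k,\qquad\sum_rg'_{klr}=m'_{kl},\qquad z'_lg'_{klr}=m'_{kl}m'_{lr}$$
hold at every node. They involve only elements of $\mathcal F$, so they hold identically.

Since $K\ge2$ and the $g'_{klr}$ are independent, none of them belongs to $\mathcal V_1$. By Proposition 1(c), each $z'_l$ is a multiple of some $z_h$. Independence and $\sum_lz_l'=\sum_lz_l$ give $z'_l=z_l$ after relabeling. Hence $\Theta'=\Theta$, and $U_0'=U_0$ gives $B_1'=B_1$.

*Step 3: the remaining parameters.* Proposition 1(b) now gives $g'_{klr}\in\mathcal W_l$. Therefore, as quadratic forms in the variables $m_{kl}$,
$$m'_{kl}m'_{lr}\in z_l\mathcal V_1+\operatorname{span}\{m_{hl}m_{lh'}:h,h'\le K\}.\tag{S.1}$$
Let $\mathcal R_l=\operatorname{span}\{m_{lr}:r\le K\}$. Every form on the right vanishes when the $l$th row of $m$ is zero. So one of the two linear factors on the left lies in $\mathcal R_l$.

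If some $m'_{lr}$ were outside $\mathcal R_l$, then $m'_{1l},\dots,m'_{Kl}$ would form a basis of $\mathcal R_l$. The element $z_l=\sum_rm'_{lr}$ would be a combination of them, contradicting independence. Hence $m'(l,:)=m(l,:)L_l$ for invertible matrices $L_l$ with $L_l\mathbf 1=\mathbf 1$.

Because $M_1$ has full column rank and $B_1$ has positive entries, $U_1'=U_1$ implies $L_kS'L_l^\top=S$ for all $k,l$. Thus all the $L_k$ equal one matrix $L$.

Take $k\ne l$ and $h\ne l$, and differentiate (S.1) with respect to $m_{kh}$. This gives $L(h,l)m'_{lr}\in\mathbb Rz_l$. Since $m'_{lr}\notin\mathbb Rz_l$, we get $L(h,l)=0$. So $L$ is diagonal, and $L\mathbf 1=\mathbf 1$ gives $L=I$. Thus $S'=S$ and $m'=m$. After adding the boundary of $\Omega^p$ to $\mathcal Z$, all $\theta_i(k)$ are positive, and so $T'_i=T_i$.

(b) Let $G_t=(1-t)I+tJ/K$ and $m^{(i)}=\operatorname{diag}(\theta_i)T_i$. For small $t>0$, the parameters
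$$\theta_i'=G_t\theta_i,\qquad T_i'=\operatorname{diag}(\theta_i')^{-1}G_tm^{(i)}G_t,\qquad B_r'=G_t^{-1}B_rG_t^{-1}\quad(r=1,2)$$
are admissible, and $S'=G_t^{-1}SG_t^{-1}$. They leave $U_0$ and $U_1(i,j)=\operatorname{tr}\{B_1m^{(j)}Sm^{(i)\top}\}$ unchanged. These two matrices determine the law of $(X_1,X_2)$ when $X_0$ is empty. Since $\Theta$ has rank $K$, the matrix $\Theta G_t$ is not a column permutation of $\Theta$. ∎

### S3. Proof of Theorem 2

The first lemma adapts the nuclear norm argument of Negahban and Wainwright (2011).

**Lemma 1.** *Let $U$ be symmetric with $\gamma_2(U)\le R$. Suppose its columns lie in the range of an orthogonal projector $P$ of rank at most $K^3$ with $\max_i\|Pe_i\|_2\le1/8$. Let $\bar N$ have zero diagonal and off-diagonal entries at least $\nu$. Then the solution of (3.1) with data $(Y,N)$ satisfies*
$$\|\widehat U-U\|_F\le C\eta/\nu,\qquad \eta=\|Y-N\circ U\|+R\|N-\bar N\|.$$

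*Proof.* Let $\Delta=\widehat U-U$, let $D$ be the Frobenius norm of its off-diagonal part, and put $\mu=\nu/(16K^3)$. Define $\mathcal P(M)=M-(I-P)M(I-P)$.

This map contracts the Frobenius norm, its values have rank at most $2K^3$, and $\|\mathcal P(e_ie_i^\top)\|_*\le1/4$. Since $\sum_i|\Delta_{ii}|\le\|\Delta\|_*$,
$$\|\mathcal P\Delta\|_*\le\sqrt{2K^3}\,D+\|\Delta\|_*/4.$$
The matrices $U$ and $\Delta-\mathcal P\Delta$ have orthogonal ranges, so
$$\|\widehat U\|_*-\|U\|_*\ge\|\Delta\|_*-2\|\mathcal P\Delta\|_*\ge\|\Delta\|_*/2-\sqrt{8K^3}\,D.$$

Schur's inequality $\|M\circ\Delta\|\le\gamma_2(\Delta)\|M\|$ gives $\|(N-\bar N)\circ\Delta\|\le2R\|N-\bar N\|$. Combining these bounds with the optimality of $\widehat U$,
$$\|\bar N\circ\Delta\|+\tfrac\mu2\|\Delta\|_*\le2\eta+\mu\sqrt{8K^3}\,D.\tag{S.2}$$
Using $xy\le(x+y)^2/4$, we obtain
$$\nu D^2\le\langle\bar N\circ\Delta,\Delta\rangle\le\|\bar N\circ\Delta\|\,\|\Delta\|_*\le4\eta^2/\mu+8K^3\mu D^2.$$
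The last term equals $\nu D^2/2$, so $D\le C\eta/\nu$. Then (S.2) gives $\|\Delta\|_F\le\|\Delta\|_*\le C\eta/\nu$. ∎

**Lemma 2.** *Let $\delta=\max_s\|\widehat U_s-U_s\|_F/(\omega p)$. In the setting of Theorem 2 or Theorem 3, $E\delta\le Cf^{-1/2}$.*

*Proof.* We use Corollary 3.6 of Bandeira and van Handel (2016). After symmetrization, it states that a symmetric $p\times p$ matrix $M$ with independent centered entries on and above the diagonal satisfies
$$E\|M\|\le C\Big\{\max_i\Big(\sum_jEM_{ij}^2\Big)^{1/2}+\sqrt{\log p}\,\max_{i,j}\|M_{ij}\|_{L^q}\Big\},\qquad q=2\lceil3\log p\rceil.\tag{S.3}$$

Consider Theorem 2. Splitting time modulo three writes each entry of $Y_s-N\circ U_s$ as a sum of three martingales. By (2.3), their increments are bounded by one and have conditional variances at most $\omega$. The entry therefore has variance at most $Cn\omega$. By Freedman's inequality, its $L^q$ norm is at most $C(\sqrt{qn\omega}+q)$. Since $f\ge\log^3p$, (S.3) gives
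$$E\|Y_s-N\circ U_s\|\le C\sqrt f.$$

From every state, a pair moves to the state "no edge" with probability at least $c$. Hence $\bar N=EN$ has off-diagonal entries at least $\nu\ge cn/3$. Two copies of a pair can also be coupled to meet with probability at least $c$ at each step. So the Doob martingale of $N(i,j)$ has increments bounded by $C$. Azuma's inequality and (S.3) give
$$R\,E\|N-\bar N\|\le C\omega\sqrt{np}\le C\sqrt f.$$

Let $P$ project onto the node values of $\mathcal V_s$. Assumption 2 implies $\|Pe_i\|_2\le1/(c\sqrt p)$. Lemma 1 now gives $E\delta\le C\sqrt f/(n\omega p)=Cf^{-1/2}$.

For Theorem 3, $N$ is deterministic and the entries of $Y_s^{(0)}$ are binomial, so the same moment bounds hold. Take $P$ to project onto the node values of the polynomials in $\theta$ of degree at most two, and use Assumption 3. ∎

*Proof of Theorem 2.* Put $\varepsilon=\delta+f^{-1/2}$. The loss is bounded, so by Lemma 2 it suffices to prove that it is at most $C\varepsilon$ when $\varepsilon$ is below a small constant.

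Identify the elements of $\mathcal F$ with their node values. On $\mathcal F$ the norms $|\cdot|_p$ and $\|\cdot\|_\infty$ are equivalent, so Proposition 1(c) holds for $|\cdot|_p$. By Proposition 1(a) and (2.2), $U_s$ has exactly $K^{s+1}$ nonzero singular values, all at least $c_1\omega p$.

Call two subspaces close if their projectors differ by at most $C\varepsilon$ in spectral norm. By Wedin's theorem, $\widehat{\mathcal V}_s$ is close to $\mathcal V_s$. Each $v\in\widehat{\mathcal V}_s$ can be written as $\widehat U_su$ with $\|u\|_2\le C\|v\|_2/(\omega p)$. The entries of $\widehat U_s$ are bounded by $R$, so
$$\|v\|_\infty\le C|v|_p.$$
Entrywise multiplication is therefore Lipschitz on bounded subsets of these estimated and true spaces.

The distinct monomials $m_{kl}m_{k'l'}$ form a basis of $\mathcal Q$, which is well conditioned by Assumption 2. Projecting their factors onto $\widehat{\mathcal V}_1$ changes each product by at most $C\varepsilon$ and yields a spanning set of $\widehat{\mathcal Q}$. Thus $\widehat{\mathcal Q}$ is close to $\mathcal Q$.

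The projection of $\widehat{\mathcal V}_1$ onto $\widehat{\mathcal V}_2$ is close to $\mathcal V_1$. Its orthogonal complement in $\widehat{\mathcal V}_2$ is $\widehat{\mathcal V}_2\cap\widehat{\mathcal V}_1^\perp$, which is therefore close to $\mathcal V_2\cap\mathcal V_1^\perp$.

Define $\psi$ as $\widehat\psi$, but with the true spaces. For unit vectors $\hat w\in\widehat{\mathcal V}_0$ and $w\in\mathcal V_0$, the preceding facts give
$$|\widehat\psi(\hat w)-\psi(w)|\le C(\varepsilon+|\hat w-w|_p).$$
Let $\bar z_l=z_l/|z_l|_p$. By (2.4) and Proposition 1,
$$\psi(\bar z_l)=0,\qquad\psi(w)\ge c_1\min_l\operatorname{dist}(w,\mathbb Rz_l).$$

Assumption 2 gives $\sigma_{\min}(\bar z_1,\dots,\bar z_K)\ge c\sqrt{p/K}$. Hence the net points nearest to the $\bar z_l$ are feasible in step 3, with objective at most $C\varepsilon$. Every column of the minimizer $W$ is then within $C\varepsilon$ of some $\pm\bar z_l$. The constraint on $\sigma_{\min}(W)$ forces these indices to be distinct.

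The map $W\mapsto W\operatorname{diag}\{(W^\top W)^{-1}W^\top\mathbf 1\}$ is invariant under column scaling and sends $\Theta$ to itself. It is Lipschitz in $\|\cdot\|_F/\sqrt p$ on matrices whose singular values are of order $\sqrt p$. Projection onto the simplex does not increase the error, so the loss is at most $C\varepsilon$. ∎

### S4. Proof of Proposition 2

We recover the parameters from $u_0$ and $u_1$ in steps. Call a quantity *stable* if its values under $\vartheta$ and $\vartheta'$ differ by at most $C\varepsilon$. For a polynomial, this refers to its coefficients.

*Step 1: normalization.* Write $u_0(x,y)=\alpha_0+\alpha_1^\top(x+y)+x^\top\bar Ay$. Its coefficient matrix $V^{-\top}AV^{-1}$ has eigenvalues in $[c_1,C]$. Put
$$\chi(x)=\bar A^{1/2}x+\bar A^{-1/2}\alpha_1,\qquad a_0=\alpha_0-\alpha_1^\top\bar A^{-1}\alpha_1\ge c_1.$$
Then $u_0(x,y)=a_0+\chi(x)^\top\chi(y)$, and $\chi$, $\chi^{-1}$ and $a_0$ are bounded and stable. Changing coordinates in each model by its own $\chi$, we may assume that $u_0(x,y)=a_0+x^\top y$. The polynomial $u_1$ remains stable.

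In these coordinates write
$$\kappa(x,y):=\lambda(x)^\top S\lambda(y)=\kappa_0+\kappa_1^\top(x+y)+x^\top Dy.$$
The linear part of $\lambda$ maps $\mathbb R^d$ onto $\mathbf 1^\perp$. By Assumption 3, $D$ is therefore positive or negative definite, with eigenvalues of modulus in $[c_1,C]$.

*Step 2: expansion of $u_1$.* Represent role $k$ by the point $v_k$. For a node at $x$, two successive roles $\xi_0,\xi_1$ of the chain (2.1), started from $\lambda(x)$, both have mean $x$. Moreover,
$$\Xi(x):=E\xi_0\xi_1^\top=xx^\top+\rho\Sigma(x),\qquad\Sigma(x)=\sum_k\lambda_k(x)v_kv_k^\top-xx^\top .$$
Let $\zeta_0,\zeta_1$ be independent roles of a node at $y$. Then
$$\begin{aligned}u_1(x,y)&=E\{(a_0+\xi_0^\top\zeta_0)\,\kappa(\xi_1,\zeta_1)\}\\&=a_0\kappa(x,y)+\kappa_0x^\top y+y^\top\Xi(x)\kappa_1+x^\top\Xi(y)\kappa_1+\operatorname{tr}\{\Xi(x)D\,\Xi(y)\}.\end{aligned}$$
This holds on the simplex with vertices $v_k$, and hence as a polynomial identity.

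On symmetric matrices, with the trace inner product, define $\mathcal L(M)=(MD+DM)/2$. This operator is self-adjoint and definite, with the sign of $D$ and a bounded inverse. Put $\ell(x)=(x\kappa_1^\top+\kappa_1x^\top)/2$, $\tau=1-\rho$ and $\mathcal L_0=\tau^2\mathcal L$.

The quadratic part of $\Xi(x)$ is $\tau xx^\top$. So there is an affine symmetric-matrix-valued function $F$ with
$$\Xi(x)+\mathcal L^{-1}\ell(x)=\tau\{xx^\top+F(x)\}.\tag{S.4}$$
Completing the square gives
$$u_1(x,y)=\big\langle xx^\top+F(x),\ \mathcal L_0\{yy^\top+F(y)\}\big\rangle+h(x,y),$$
where
$$h(x,y)=a_0\kappa(x,y)+\kappa_0x^\top y-\langle\ell(x),\mathcal L^{-1}\ell(y)\rangle$$
is affine in each argument.

*Step 3: recovery of $\rho$.* The matrices $xx^\top$ span the symmetric matrices. The terms of $u_1$ of degree two in both arguments therefore show that $\mathcal L_0$ is stable. So is $D_0:=\mathcal L_0(I)=\tau^2D$.

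The terms of degree two in $y$ and at most one in $x$ give $\mathcal L_0F$. Since $\tau\ge c/2$, the inverse of $\mathcal L_0$ is bounded. Hence $F$ is stable, and then so is $h$.

The constant and linear coefficients of $h$ are $a_0\kappa_0$ and $a_0\kappa_1$. Thus $\kappa_0$, $\kappa_1$ and $\ell$ are stable. The trace of the bilinear coefficient of $h$ equals $d\kappa_0+\varphi(\tau^2)$, where
$$\varphi(t)=\frac{a_0\operatorname{tr}D_0}{t}-t\sum_{k=1}^d\langle\ell(e_k),\mathcal L_0^{-1}\ell(e_k)\rangle .$$
The sum is zero or has the sign of $D_0$. So $\varphi$ is monotone on $(0,1]$, with derivative of modulus at least $a_0|\operatorname{tr}D_0|\ge c_1$. Both the coefficients of $\varphi$ and the value $\varphi(\tau^2)$ are stable, and $\tau^2\in[c^2/4,1]$. It follows that $\tau$ is stable, and hence so are $\rho$ and $D$.

*Step 4: recovery of the vertices.* By (S.4), $\Xi$ is stable, and so $\rho\Sigma$ is stable. Since $\Sigma'(v_k')=0$, we obtain $\rho\|\Sigma(v'_k)\|\le C\varepsilon$.

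For $\lambda=\lambda(x)$, the matrix $V(\operatorname{diag}\lambda-\lambda\lambda^\top)V^\top$ is block diagonal with blocks $0$ and $\Sigma(x)$. At $x=v_k'$ this yields
$$\rho\,|\lambda_l(1-\lambda_l)|\le C\varepsilon\quad\text{for every }l.$$

The remaining claims are trivial if $\rho=0$ or if $\varepsilon/\rho$ exceeds a small constant. Otherwise each $\lambda_l$ is within $C\varepsilon/\rho$ of $0$ or $1$. Since $\sum_l\lambda_l=1$, the point $v_k'$ is within $C\varepsilon/\rho$ of some $v_l$. The $v_k'$ are uniformly separated, so this matching is a permutation.

Finally, $A(k,l)=u_0(v_k,v_l)$ and $S(k,l)=\kappa(v_k,v_l)$, and both polynomials are stable. Undoing the change of coordinates completes the proof. ∎

### S5. Proof of Theorem 3

The number of zeros of a pair at times $1,\dots,n$ stochastically dominates a binomial$(n,c)$ variable, and $6n_0+1\le cn/2$. So all required durations are observed except with probability
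$$p^2e^{-cn/8}\le C(pf)^{-1/2}.$$
We may therefore analyze the algorithm on the process continued beyond time $n$, for which the six blocks are independent.

Let $\bar U_s=U_s/\omega$. We condition on block 0, write $E_0$ for the conditional expectation, and assume that $\delta\le c_2$ for a small constant $c_2$. By Lemma 2, this fails with probability at most $Cf^{-1/2}$.

*Step 1: working coordinates.* Assumption 3 gives $\sigma_K(\bar U_0)\ge c_1p$. Centering is a rank-one perturbation, so $\sigma_d\{(I-J/p)\bar U_0\}\ge c_1p$. The same bound holds for $\widehat U_0/\omega$ with $c_1/2$ in place of $c_1$. Since $\widehat U_0/\omega$ has bounded entries, so does $H$, as in Section S3.

Put $x_i=H^\top\bar U_0e_i/p$ and $v_k=H^\top\Theta Ae_k/p$. These vectors are bounded, and $x_i=\sum_k\theta_i(k)v_k$. Let $\mathbf x$ have rows $x_i^\top$. By the choice of $H$,
$$\sigma_d\{(I-J/p)\mathbf x\}\ge(c_1-2\delta)\sqrt p.$$
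The mean of the $x_i$ is bounded, so $[\mathbf 1|\mathbf x]=\Theta V^\top$ has smallest singular value at least a constant times $\sqrt p$. Since $\|\Theta\|\le\sqrt p$, both $V$ and $V^{-1}$ are bounded.

Take $C_0$ to be twice this bound. Then $\vartheta^*=(V,A,B_2,\rho)$ and its nearest grid point both belong to $\mathcal C$ for $p\ge p_0$.

Let $\Phi$ have rows $\phi(x_i,x_i)$, and put $\Lambda=\Phi^\top\Phi/p$. Assumption 3 gives $\lambda_{\min}(\Lambda)\ge c_1$. Also,
$$Q_s:=\Phi^\top\bar U_s\Phi/p^2=\Lambda\Gamma_s(\vartheta^*)\Lambda .$$

*Step 2: moment errors.* For $b\ge1$, the entries of $Z_s^{(b)}-\bar U_s$ above the diagonal are independent and centered, with variances at most $C/(n\omega)$. The diagonal entries are bounded, and their absolute values sum to at most $p^{3/2}\delta$. Consequently,
$$\max_iE_0\|\hat x_i^{(b)}\|_2^2\le C,\qquad\frac1p\sum_iE_0\|\hat x_i^{(b)}-x_i\|_2^2\le C\Big(\frac1f+\frac{\delta^2}p\Big),\tag{S.5}$$
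where the last term uses that the squared diagonal entries sum to at most $p^2\delta^2$.

Now let $w,w'\in\mathbb R^p$ be jointly independent of block $b$ given block 0, with $E_0(w_i^2w_j'^2)\le C$ for all $i,j$. The off-diagonal part of $w^\top(Z_s^{(b)}-\bar U_s)w'$ has second moment at most $Cp^2/(n\omega)$. The diagonal part has first absolute moment at most $Cp^{3/2}\delta$. Thus
$$p^{-2}E_0|w^\top(Z_s^{(b)}-\bar U_s)w'|\le C\{(pf)^{-1/2}+\delta p^{-1/2}\}.\tag{S.6}$$

Apply (S.6) with $b=5$ and with columns of $\widehat\Phi_1$ and $\widehat\Phi_2$. This bounds the error from replacing $Z_s^{(5)}$ by $\bar U_s$ in $\widehat Q_s$.

Next, in each entry of the resulting matrix and of $\widehat\Lambda$, replace $\hat x^{(b)}$ by $x$ for $b=1,\dots,4$ in turn. Each nonzero change has the form
$$p^{-1}\sum_iw_i\{\hat x_i^{(b)}(k)-x_i(k)\}=p^{-2}w^\top(Z_0^{(b)}-\bar U_0)H(:,k).$$
Here $w_i$ is a bounded-weight average of products with at most one random factor from each of the other blocks. By independence and (S.5), $E_0w_i^2\le C$, so (S.6) applies again.

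Put $\eta=\|\widehat\Lambda-\Lambda\|+\sum_s\|\widehat Q_s-Q_s\|$. Together with Lemma 2, these bounds give
$$E(\eta;\ \delta\le c_2)\le C(pf)^{-1/2}.\tag{S.7}$$

*Step 3: conclusion.* If $\eta\le1$, the criterion in step 5 differs from $\sum_s\|\Lambda\{\Gamma_s(\vartheta^*)-\Gamma_s(\vartheta)\}\Lambda\|$ by at most $C\eta$, uniformly on $\mathcal C$. Comparison with the grid point nearest to $\vartheta^*$ gives
$$\max_s\|\Gamma_s(\hat\vartheta)-\Gamma_s(\vartheta^*)\|\le C\{\eta+(pf)^{-1/2}\}.$$
This also holds for $\eta>1$, since the $\Gamma_s$ are bounded on $\mathcal C$. Proposition 2 and (S.7) now prove the second assertion.

After the relabeling of Proposition 2,
$$\|\hat\theta_i-\theta_i\|_2\le C\big(\|\hat x_i^{(1)}-x_i\|_2+\|\widehat V-V\|\big).$$
The first assertion follows from (S.5), (S.7), Proposition 2 and the boundedness of the loss. ∎

### S6. Proof of Theorem 4

Start the network empty and take $A=B_2=(I+J)/5$. Choose finitely many interior points of $\Omega$ such that no nonzero element of $\mathcal F$ vanishes at all of them, and assign them cyclically to the nodes. For (b), keep the memberships and define $T_i$ by (2.1).

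Polynomials in $\theta$ of degree at most two belong to $\mathcal F$. So, for small $c$ and large $p$, the conditions on $A$, $B_2$ and $|g|_p$ hold with $2c$ in place of $c$. They continue to hold with $c$ when every parameter is moved by a sufficiently small amount.

*A divergence bound.* The path of a pair up to time $n$ is a function of its first $n$ durations. Let $\pi_s$ be the probability that a duration equals $s$. Then $\pi_0\ge c$, and $\pi_s\le\omega(1-c)^{s-1}$ for $s\ge1$.

For $s\ge1$, the quantity $\pi_s/\omega$ is a sum over role paths of products of $3s+3$ entries of $\theta_i,\theta_j,T_i,T_j,A,S,B_2$. In the families below, these entries are bounded away from zero and have bounded first and second derivatives in the parameters. Hence the first and second derivatives of $\log\pi_s$ are bounded by $Cs$ and $Cs^2$.

Suppose two models satisfy, for all pairs and all $s\ge1$,
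$$|\pi_0'-\pi_0|\le C\omega\varepsilon,\qquad|\log(\pi_s'/\pi_s)|\le C\min(st,s^2\varepsilon),\tag{S.8}$$
with $t$ below a small constant. Then
$$\chi^2(\pi',\pi)\le C\omega^2\varepsilon^2+C\omega\varepsilon^2\sum_{s\ge1}s^4e^{Cst}(1-c)^{s-1}\le C\omega\varepsilon^2.$$
The Kullback–Leibler divergence between the laws of the data is therefore at most $Cp^2n\omega\varepsilon^2=Cpf\varepsilon^2$.

*The term $f^{-1/2}$.* For $\sigma\in\{0,1\}^p$, replace $\theta_i$ by $\theta_i+t\sigma_i(e_1-e_2)$, and keep $B_1,B_2$ fixed. Keep $T_i$ fixed in (a), and use (2.1) in (b).

The Varshamov–Gilbert lemma gives at least $2^{p/8}$ vectors $\sigma$ at mutual Hamming distance at least $p/8$. Since $\sigma_{\min}(\Theta)\ge c_1\sqrt p$, the identity permutation attains the loss between any two of these matrices when $t$ is small. Their pairwise losses are thus at least $t/2$.

Condition (S.8) holds with $\varepsilon=t$. For $t=c_2f^{-1/2}$, all divergences are at most a small multiple of $p$. Fano's method (Tsybakov, 2009, Chapter 2) gives the lower bound $c_1f^{-1/2}$. This proves (a) and the final assertion.

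*The term involving $\rho$.* With $G_t$ as in Section S2, replace $\Theta$ by $\Theta G_t$ and $B_r$ by $G_t^{-1}B_rG_t^{-1}$ for $r=1,2$. Keep $\rho$, and define $T_i$ by (2.1). For small $t$,
$$\operatorname{err}(\Theta G_t,\Theta)\ge c_1t,$$
while $\pi_0$ is unchanged.

At $\rho=0$, every $\pi_s$ is independent of $t$, because $\theta_i^\top B_1\theta_j$ and $\theta_i^\top B_2\theta_j$ are. Therefore
$$|\log\pi_s(\rho,t)-\log\pi_s(\rho,0)|=\Big|\int_0^\rho\!\!\int_0^t\partial_{\rho'}\partial_{t'}\log\pi_s\,dt'\,d\rho'\Big|\le Cs^2\rho t.$$
So (S.8) holds with $\varepsilon=\rho t$.

Take $t=c_2\min\{1,\rho^{-1}(pf)^{-1/2}\}$, with $t=c_2$ when $\rho=0$. The divergence is then at most $1/2$, and Le Cam's two-point bound gives a risk of at least $c_1t$. Combining the two lower bounds proves (b). ∎

## References

Abraham, K., E. Gassiat, and Z. Naulet (2023). Fundamental limits for learning hidden Markov model parameters. *IEEE Transactions on Information Theory 69*, 1777–1794.

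Airoldi, E. M., D. M. Blei, S. E. Fienberg, and E. P. Xing (2008). Mixed membership stochastic blockmodels. *Journal of Machine Learning Research 9*, 1981–2014.

Allman, E. S., C. Matias, and J. A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *The Annals of Statistics 37*, 3099–3132.

Anandkumar, A., R. Ge, D. Hsu, and S. M. Kakade (2014). A tensor approach to learning mixed membership community models. *Journal of Machine Learning Research 15*, 2239–2312.

Bandeira, A. S. and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *The Annals of Probability 44*, 2479–2506.

Burt, R. S. (2000). Decay functions. *Social Networks 22*, 1–28.

Chang, J., Q. Fang, E. D. Kolaczyk, P. W. MacDonald, and Q. Yao (2024). Autoregressive networks with dependent edges. arXiv:2404.15654.

Fan, X., L. Cao, and R. Y. D. Xu (2015). Dynamic infinite mixed-membership stochastic blockmodel. *IEEE Transactions on Neural Networks and Learning Systems 26*, 2072–2085.

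Fang, E. X., H. Liu, K.-C. Toh, and W.-X. Zhou (2018). Max-norm optimization for robust matrix recovery. *Mathematical Programming 167*, 5–35.

Gassiat, E., A. Cleynen, and S. Robin (2016). Inference in finite state space non parametric hidden Markov models and applications. *Statistics and Computing 26*, 61–71.

Hopkins, S. B. and D. Steurer (2017). Efficient Bayesian estimation from few samples: community detection and related problems. *IEEE Symposium on Foundations of Computer Science*.

Huang, K. and X. Fu (2019). Detecting overlapping and correlated communities without pure nodes: identifiability and algorithm. *International Conference on Machine Learning*.

Jiang, B., J. Li, and Q. Yao (2023). Autoregressive networks. *Journal of Machine Learning Research 24*(227), 1–69.

Jin, J., Z. T. Ke, and S. Luo (2024). Mixed membership estimation for social networks. *Journal of Econometrics 239*.

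Mao, X., P. Sarkar, and D. Chakrabarti (2021). Estimating mixed memberships with sharp eigenvector deviations. *Journal of the American Statistical Association 116*, 1928–1940.

Negahban, S. and M. J. Wainwright (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *The Annals of Statistics 39*, 1069–1097.

Nguyen, V. and N. Ho (2026). The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741.

Park, T. and J. Arroyo (2026). Identifiability and spectral estimation of mixed memberships in heterogeneous multilayer networks. arXiv:2611.17545.

Sun, T., B. Zhang, B. Jin, and Y. Wu (in press). Mixed membership network with the autoregressive structure. *Statistica Sinica*. DOI:10.5705/ss.202024.0435.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, F., H. Xu, and Y. Yu (2026). Online learning for autoregressive multilayer stochastic block models under stationarity and non-stationarity. arXiv:2604.25156.

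Zhang, Y., E. Levina, and J. Zhu (2020). Detecting overlapping communities in networks using spectral methods. *SIAM Journal on Mathematics of Data Science 2*, 265–283.
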